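# Open-Loop and Closed-Loop Limits of Linear Quadratic Mean Field Games: A Short Proof from One Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon linear quadratic (LQ) mean field games with a positive definite control weight and arbitrary symmetric state weights. Liang, Wang and Zhang assert that the open-loop and the closed-loop Riccati systems of the $N$-player game are solvable for all large $N$ exactly when one pair of limiting Riccati equations is solvable, and that the rescaled solutions then converge at rate $O(1/N)$. We write their eleven finite-population equations as blocks of a single equation, which is polynomial in $1/N$ and linear once the feedback gain is given. One Gronwall lemma then gives both implications and all the estimates, for both strategy classes. Sufficiency and the estimates are proved as asserted. Necessity is false as printed, as two examples show. We prove it under an integral bound on the gains along a subsequence, a condition that the asserted conclusion itself implies. When the limiting equations are solvable and the initial states are independent, with a common mean and bounded second moments, both equilibria lead to the same decentralized $O(1/N)$-Nash equilibrium.

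**Index Terms.** Linear quadratic mean field games; direct approach; open-loop and closed-loop Nash equilibria; asymptotic solvability.

## I. Introduction

Mean field games (MFGs), introduced by Lasry and Lions [2] and by Huang, Malhamé and Caines [3], describe many players who interact through a population average. Their purpose in control is to replace a centralized equilibrium by strategies that each player can run on its own state.

Such strategies are obtained in two ways. The fixed-point approach solves a representative player's problem against a prescribed mean field and then imposes consistency. The direct approach solves the $N$-player game and then lets $N$ grow. For closed-loop LQ games with nonnegative weights, Huang and Zhou [4] introduced asymptotic solvability, which for them includes a uniform bound, and characterized it by a nonsymmetric Riccati equation. Their proof starts from $N$ coupled Riccati equations, reduces them by permutation symmetry, rescales the blocks, and applies a two-part perturbation theorem to the remainders. Huang and Yang [5] treated indefinite weights and controlled diffusions and obtained decentralized $O(1/N)$-Nash equilibria.

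In the direct approach the strategy class matters, because open-loop and closed-loop equilibria of a finite game generally differ [6]. Carmona, Fouque and Sun [7] computed both in a scalar model and found a common limit. For nonlinear games see [8], [9]. Liang, Wang and Zhang [1] studied the matrix LQ model. Their main result [1, Theorems 4.1 and 4.2] gives one solvability criterion and one limiting gain for both classes. They derive six open-loop and five closed-loop equations from forward-backward systems, attach a remainder to each, and invoke [4, Theorem 4].

This paper gives a shorter proof. The closest precedent for our formulation is due to Papavassilopoulos [10]. For a deterministic closed-loop game, he described a player by its own state and the average, and obtained one Riccati equation with the continuous parameter $1/N$. He noted its triangular structure at $1/N=0$ and treated the infinite-horizon case by the implicit function theorem. A discrete-time equation of this kind appears in [11]. We use that idea, together with the textbook devices of a constant state coordinate and a Gronwall continuation argument. Our contributions are as follows.

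- One equation with a switch $\kappa\in\{0,1\}$ contains all eleven equations of [1]. The rescaled unknowns are its blocks. At $1/N=0$ the switch disappears from the row that determines the gain, which explains the common limit.

- The equation is linear once the gain is given. As a result, sufficiency and necessity are the same lemma, applied from $0$ to $1/N$ and from $1/N$ to $0$. No remainder is computed, no compactness is used, and no perturbation theorem is imported.

- The definition of asymptotic solvability in [1] omits the bound of [4], and without a bound the necessity assertion is false for both classes. We give counterexamples and prove necessity under a gain bound that is also necessary. The other assertions of the main result are proved with no added hypothesis.

Section II states the problems. Section III introduces the equation and relates it to the finite games. Section IV contains the main theorem, the decentralized strategy and the counterexamples, and Section V concludes. The proof of the main theorem consists of Sections III-A and IV-A. The appendices prove the accompanying statements about equilibria.

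*Notation.* We write $|\cdot|$ for the Euclidean norm, $|x|_Q^2=x^\top Qx$, and $\mathrm{vec}$ for vertical stacking. For a process $v$, $\|v\|^2=\mathbb E\int_0^T|v|^2dt$. Time arguments are usually omitted.

## II. Problem Formulation

### A. The $N$-player game and centralized equilibria

For $N\ge2$, player $i$ has state $x_i\in\mathbb R^n$ and control $u_i\in\mathbb R^m$. With $x^{(N)}=\frac1N\sum_jx_j$, its dynamics and cost are

$$dx_i=(Ax_i+Gx^{(N)}+Bu_i)\,dt+\sigma\,dw_i,\qquad x_i(0)=x_{i0},\tag{1}$$

$$J_i=\mathbb E\int_0^T\big(|x_i-\Gamma x^{(N)}-\eta|_Q^2+|u_i|_R^2\big)dt+\mathbb E|x_i(T)-\Gamma_fx^{(N)}(T)-\eta_f|_{Q_f}^2 .\tag{2}$$

The coefficients are constant, $Q$ and $Q_f$ are symmetric with no sign condition, and $R$ is positive definite. Put $\Upsilon=BR^{-1}B^\top$. The $w_i$ are independent standard Brownian motions, independent of the square-integrable initial states. For the mean field estimates we assume:

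**(A1)** The $x_{i0}$ are independent, $\mathbb Ex_{i0}=\bar x_0$, and $\sup_i\mathbb E|x_{i0}|^2<\infty$.

Let $\mathcal U_c$ be the set of controls with $\|u\|<\infty$ that are progressively measurable with respect to all initial states and noises. Put $\xi=\mathrm{vec}(x_1,\dots,x_N,1)$.

**Definition 1.** A profile in $\mathcal U_c^N$ is an *open-loop Nash equilibrium* if no player can lower its cost by another control in $\mathcal U_c$ while the other control processes stay fixed.

**Definition 2.** A profile of laws $u_j=F_j(t)\xi$, with deterministic $F_j\in L^2(0,T)$, is a *closed-loop Nash equilibrium* if, for every initial state, no player can lower its cost by a control in $\mathcal U_c$ while the others keep their laws.

As in [1], **Problem (P1)** asks for an open-loop equilibrium in feedback form, and **Problem (P2)** asks for a closed-loop equilibrium.

### B. Decentralized strategies

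**Definition 3.** Laws $u_i^d$ that depend only on time and on $x_i$ form an *asymptotically decentralized Nash equilibrium* if, uniformly in $i$,

$$J_i(u_i^d,u_{-i}^d)\le\inf_{u_i\in\mathcal U_c}J_i(u_i,u_{-i}^d)+O(1/N).\tag{3}$$

The second step of the direct approach is to obtain such laws from (P1) and from (P2).

## III. Main Results for Centralized Control

### A. One Riccati equation for both problems

Let $\varepsilon=1/N$, $\delta=1-\varepsilon$, and

$$z_i=\mathrm{vec}(x_i,y_i,1),\qquad y_i=\varepsilon\sum_{j\ne i}x_j .$$

Since $x^{(N)}=\varepsilon x_i+y_i$, we have

$$dz_i=\Big(\mathbf Az_i+B_1u_i+\varepsilon B_2\sum_{j\ne i}u_j\Big)dt+d\mu_i,\qquad \varepsilon\sum_{j\ne i}z_j=Sz_i .\tag{4}$$

Here $\mu_i$ is a martingale that does not depend on the controls, $B_1=\mathrm{vec}(B,0,0)$, $B_2=\mathrm{vec}(0,B,0)$, and

$$\mathbf A=\begin{pmatrix}A+\varepsilon G&G&0\\ \varepsilon\delta G&A+\delta G&0\\0&0&0\end{pmatrix},\qquad S=\begin{pmatrix}0&I&0\\ \varepsilon\delta I&(1-2\varepsilon)I&0\\0&0&\delta\end{pmatrix}.$$

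The running state cost is $|z_i|^2_{\mathbf Q}$, where $\mathbf Q=C^\top QC$ and $C=(I-\varepsilon\Gamma,\,-\Gamma,\,-\eta)$. Define $C_f$ and $\mathbf Q_f$ in the same way from the terminal data.

Set $\kappa=0$ for (P1) and $\kappa=1$ for (P2). Our equation, for a square matrix $\Pi$ of size $2n+1$, is

$$-\dot\Pi=\Pi M+H^\top\Pi+\mathbf Q,\qquad\Pi(T)=\mathbf Q_f,\tag{5}$$

where

$$K=-R^{-1}B_1^\top\Pi,\qquad M=\mathbf A+B_1K+B_2KS,\qquad H=\mathbf A+\kappa B_2KS .$$

The matrix $M$ drives $z_i$ when every player $j$ uses $u_j=Kz_j$. The matrix $H$ propagates a deviation of player $i$, and $\kappa$ records whether the others react to it.

Equation (5) is polynomial in $(\varepsilon,\Pi)$, so we may allow any $\varepsilon\in[0,1]$. Let $\Pi^\varepsilon$ be its maximal backward solution, $\mathcal I_\varepsilon\subset[0,T]$ its interval of existence, and $K^\varepsilon$ its gain. Call $\Pi^\varepsilon$ *global* if $\mathcal I_\varepsilon=[0,T]$. A bounded maximal solution is global. We record three properties.

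*The gain controls the solution.* Both $M$ and $H$ are affine in $K$. Hence $|\dot\Pi|\le c_0(1+|K|)(1+|\Pi|)$, with $c_0$ independent of $\varepsilon$, and Gronwall's inequality gives

$$1+|\Pi(t)|\le(1+|\mathbf Q_f|)\exp\Big(c_0\int_t^T(1+|K|)\,ds\Big),\qquad t\in\mathcal I_\varepsilon .\tag{6}$$

*Symmetry.* If $\kappa=1$, then $H=M-B_1K$, so (5) reads

$$-\dot\Pi=\Pi M+M^\top\Pi+K^\top RK+\mathbf Q .\tag{7}$$

Thus $\Pi-\Pi^\top$ solves a homogeneous linear equation with zero terminal value, and $\Pi$ is symmetric.

*The blocks are the unknowns of [1].* Write the first two block rows of $\Pi$ as $L_1=(\Lambda_1,\Lambda_2,\varphi_1)$ and $L_2=(\Lambda_4,\Lambda_3,\varphi_2)$. With $\Theta=\Lambda_1+(1-2\varepsilon)\Lambda_2$,

$$M=\begin{pmatrix}A+\varepsilon G-\Upsilon\Lambda_1&G-\Upsilon\Lambda_2&-\Upsilon\varphi_1\\ \varepsilon\delta(G-\Upsilon\Lambda_2)&A+\delta G-\Upsilon\Theta&-\delta\Upsilon\varphi_1\\0&0&0\end{pmatrix}.$$

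The first two block rows of (5) are therefore

$$-\dot L_1=L_1M+(A+\varepsilon G)^\top L_1+\varepsilon\delta(G-\kappa\Upsilon\Lambda_2)^\top L_2+(I-\varepsilon\Gamma)^\top QC,\tag{8a}$$

$$-\dot L_2=L_2M+G^\top L_1+(A+\delta G-\kappa\Upsilon\Theta)^\top L_2-\Gamma^\top QC,\tag{8b}$$

with $L_1(T)=(I-\varepsilon\Gamma_f)^\top Q_fC_f$ and $L_2(T)=-\Gamma_f^\top Q_fC_f$. For $\varepsilon=1/N$, name the blocks by

$$L_1=(P_1^N,\ NP_2^N,\ s_1^N),\qquad L_2=(NP_4^N,\ N^2P_3^N,\ Ns_2^N).\tag{9}$$

For $\kappa=0$, the six blocks of (8) are then, term by term, the open-loop equations [1, (15)–(16)]. For $\kappa=1$, symmetry gives $P_4^N=(P_2^N)^\top$, and the other five blocks are the closed-loop equations [1, (28)–(29)].

The equations for the $P_k^N$ form a closed system, called the *$N$-player Riccati system*. Given its solution, the equations for $s_1^N,s_2^N$ are linear. So if this system is solvable on $[0,T]$, uniqueness shows that $K^{1/N}$ is bounded on $\mathcal I_{1/N}$, and (6) makes $\Pi^{1/N}$ global. The converse is immediate. Hence *the $N$-player Riccati system is solvable on $[0,T]$ if and only if $\Pi^{1/N}$ is global.*

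### B. Centralized Nash equilibria

For $v\in\mathcal U_c$, let $\dot\zeta=H\zeta+B_1v$ with $\zeta(0)=0$, and put

$$q_\kappa(v)=\mathbb E\int_0^T\big(|\zeta|_{\mathbf Q}^2+|v|_R^2\big)dt+\mathbb E|\zeta(T)|^2_{\mathbf Q_f}.\tag{10}$$

The form $q_0$ does not involve $\Pi$, and $q_0\ge0$ is the convexity condition [1, (12)]. The next theorem recovers the equilibria of [1, Theorems 3.2 and 3.4]. It is not used in the proof of the main theorem.

**Theorem 3.1.** *Let $\varepsilon=1/N$.*

*(a) Let $\kappa=0$. If $\Pi$ is global and $q_0\ge0$, then $u_i=Kz_i$, $1\le i\le N$, is the unique open-loop Nash equilibrium.*

*(b) Let $\kappa=1$. A closed-loop Nash equilibrium exists if and only if $\Pi$ is global. It is then unique and is given by $u_i=Kz_i$.*

**Proof.** See Appendix A. ∎

### C. Discussion

The gain depends only on $L_1$. In (8a), both the switch $\kappa$ and the second row $L_2$ occur in a single term, which carries the factor $\varepsilon\delta$. This term separates the two equilibria for finite $N$, and it vanishes at $\varepsilon=0$.

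## IV. Main Results for Decentralized Control

The limiting Riccati equations are

$$\begin{aligned}\dot P_1&=P_1\Upsilon P_1-P_1A-A^\top P_1-Q,& P_1(T)&=Q_f,\\ \dot P_2&=P_1\Upsilon P_2+P_2\Upsilon(P_1+P_2)-A^\top P_2-P_2(A+G)-P_1G+Q\Gamma,& P_2(T)&=-Q_f\Gamma_f .\end{aligned}\tag{11}$$

When they are solvable on $[0,T]$, put $A_\kappa=A+G-\kappa\Upsilon(P_1+P_2)$ and solve, in order, the linear equations

$$-\dot s_1=[A^\top-(P_1+P_2)\Upsilon]s_1-Q\eta,\qquad s_1(T)=-Q_f\eta_f,\tag{12}$$

$$\begin{aligned}-\dot P_4&=P_4(A-\Upsilon P_1)+A_\kappa^\top P_4+G^\top P_1-\Gamma^\top Q,&P_4(T)&=-\Gamma_f^\top Q_f,\\ -\dot P_3&=P_3A_1+A_\kappa^\top P_3+P_4(G-\Upsilon P_2)+G^\top P_2+\Gamma^\top Q\Gamma,&P_3(T)&=\Gamma_f^\top Q_f\Gamma_f,\\ -\dot s_2&=A_\kappa^\top s_2+[G^\top-(P_3+P_4)\Upsilon]s_1+\Gamma^\top Q\eta,&s_2(T)&=\Gamma_f^\top Q_f\eta_f .\end{aligned}\tag{13}$$

These are the limits in [1, (33)–(36)], where $P_4=P_2^\top$ for $\kappa=1$. Only (13) depends on $\kappa$.

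### A. Asymptotic solvability of Problems (P1) and (P2)

**Definition 4** ([1]). Problem (P1) or (P2) is *asymptotically solvable* if its $N$-player Riccati system is solvable on $[0,T]$ for all large $N$.

Recall that $K^{1/N}=-R^{-1}B^\top(P_1^N,NP_2^N,s_1^N)$.

**Theorem 4.1 (main theorem).** *For each of (P1) and (P2), the following are equivalent.*

*(i) The equations (11) are solvable on $[0,T]$.*

*(ii) The problem is asymptotically solvable, and $K^{1/N}$ is bounded on $[0,T]$ uniformly in large $N$.*

*(iii) The $N$-player Riccati system is solvable on $[0,T]$ for an infinite set of $N$ on which $\int_0^T|K^{1/N}|\,dt$ is bounded.*

*When they hold,*

$$\begin{aligned}\sup_{[0,T]}\big(|P_1^N-P_1|+|NP_2^N-P_2|+|s_1^N-s_1|\big)&=O(1/N),\\ \sup_{[0,T]}\big(|N^2P_3^N-P_3|+|NP_4^N-P_4|+|Ns_2^N-s_2|\big)&=O(1/N).\end{aligned}\tag{14}$$

*In particular, the open-loop and closed-loop gains have the same limit $K^0=-R^{-1}B^\top(P_1,P_2,s_1)$.*

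The statement in [1] has no gain bound in (ii). Section IV-C shows that a bound is needed. The proof rests on the following lemma.

**Lemma 4.2.** *For every $r>0$ there is $c>0$, depending only on $r$ and the model data, with the following property. Suppose $\alpha\in[0,1]$ and $\int_{\mathcal I_\alpha}|K^\alpha|\,dt\le r$. Then, for every $\beta\in[0,1]$ with $c|\beta-\alpha|<1$, the solution $\Pi^\beta$ is global and*

$$\sup_{[0,T]}|\Pi^\beta-\Pi^\alpha|\le c|\beta-\alpha| .$$

**Proof.** By (6), $|\Pi^\alpha|\le\rho$ for some $\rho$ that depends only on $r$ and the data. In particular, $\Pi^\alpha$ is global. Let $\ell>0$ be a Lipschitz constant in $(\varepsilon,\Pi)$ for the right side and the terminal value of (5) on $[0,1]\times\{|\Pi|\le\rho+1\}$. Put $c=\ell(1+T)e^{\ell T}$ and $d=|\Pi^\beta-\Pi^\alpha|$.

We have $d(T)\le\ell|\beta-\alpha|<1$. As long as $d\le1$ on $[t,T]$,

$$d(t)\le\ell(1+T)|\beta-\alpha|+\ell\int_t^Td(s)\,ds ,$$

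so Gronwall's inequality gives $d(t)\le c|\beta-\alpha|<1$. Therefore $d$ never reaches $1$. Hence $\Pi^\beta$ is bounded, so it is global, and the estimate holds on $[0,T]$. ∎

**Proof of Theorem 4.1.** At $\varepsilon=0$, equation (8a) becomes

$$-\dot L_1=L_1M+A^\top L_1+QC .$$

It involves only $L_1$, and its three blocks are (11) and (12). The three blocks of (8b) become (13). By uniqueness, the first two block rows of $\Pi^0$ are $(P_1,P_2,s_1)$ and $(P_4,P_3,s_2)$ on $\mathcal I_0$.

If (i) holds, then $K^0$ is bounded on $\mathcal I_0$. Apply the lemma with $(\alpha,\beta)=(0,1/N)$. For $N>c$, the solution $\Pi^{1/N}$ is global and lies within $c/N$ of $\Pi^0$. This gives (ii) and, by (9), the estimates (14).

Clearly (ii) implies (iii).

If (iii) holds with bound $r$, choose one $N>c$ in the infinite set and apply the lemma with $(\alpha,\beta)=(1/N,0)$. Then $\Pi^0$ is global, which gives (i). ∎

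### B. The common decentralized strategy

Write $K^0=(K_1,K_2,K_3)$ and define

$$\dot{\bar x}=(A+G+BK_1+BK_2)\bar x+BK_3,\qquad\bar x(0)=\bar x_0,\tag{15}$$

$$u_i^d=K_1x_i+K_2\bar x+K_3 .\tag{16}$$

Neither formula depends on $\kappa$.

**Proposition 4.3.** *Assume (A1), and let (11) be solvable on $[0,T]$.*

*(a) For all large $N$, the convexity condition holds, and both centralized equilibria exist and are unique. Under either one,*
$$\sup_{[0,T]}\mathbb E|x^{(N)}-\bar x|^2=O(1/N).$$

*(b) The laws (16) form an asymptotically decentralized Nash equilibrium.*

**Proof.** See Appendix B. ∎

The estimate in (a) is [1, Proposition 4.4]. Part (b) is asserted in [1], and a result of this type is proved in [5].

### C. Discussion: the gain bound cannot be removed

The necessity proofs in [1] let $N\to\infty$ in the rescaled equations. This requires a bound that Definition 4 does not supply. Our first example uses the factors $1-1/N$ and $1-1/N^2$ found in [7], with a negative terminal weight. For discrete-time examples in which the finite game is solvable and the limit is not, see [11].

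**Example 1 (both problems).** Take $n=m=1$, $A=G=Q=\eta_f=0$, $B=R=\Gamma_f=T=1$ and $Q_f=-1$. Then $C_f=(\delta,-1,0)$ and $C_fS=-\varepsilon C_f$. For $\Pi=k\,C_f^\top C_f$ we get

$$K=-\delta kC_f,\qquad C_fM=-\delta kC_f,\qquad C_fH=-\kappa\varepsilon\delta kC_f .$$

So (5) reduces to $\dot k=ak^2$ with $k(1)=-1$, where $a=(1-\varepsilon)(1+\kappa\varepsilon)$. Its solution is

$$k(t)=-\frac1{1-a(1-t)} .$$

For every $N\ge2$ we have $0<a<1$, so both problems are asymptotically solvable. The convexity condition also holds, because $q_0(v)=\mathbb E\big[\int_0^1v^2dt-\delta^2(\int_0^1v\,dt)^2\big]\ge0$. However, (11) gives $P_1(t)=-1/t$, which does not extend to $[0,1]$.

The failure is not confined to negative weights or to blow-up at $t=0$.

**Example 2 (Problem (P1)).** Take $n=m=2$, $A=G=Q=0$, $\eta_f=0$, $B=R=Q_f=I$, $T>1$ and

$$\Gamma_f=\begin{pmatrix}2&1\\0&2\end{pmatrix}.$$

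Put $D=I-\varepsilon\Gamma_f^\top$, $E_1=(\delta I,-I,0)$ and $E_2=(\varepsilon I,I,0)$. Then $E_1S=-\varepsilon E_1$, $E_2S=\delta E_2$ and $H=0$. For $\Pi=C_f^\top(V_1E_1+V_2E_2)$ we get $E_kM=-DV_kE_k$. Thus (5) is solved by $\dot V_k=V_kDV_k$ with $V_1(T)=I$ and $V_2(T)=I-\Gamma_f$, that is,

$$V_k(t)=V_k(T)\,[I+(T-t)DV_k(T)]^{-1}.$$

Let $N\ge3$. The only eigenvalue of $D$ is $1-2\varepsilon>0$. The matrix $D(I-\Gamma_f)$ has trace $5\varepsilon-2$ and determinant $(1-2\varepsilon)^2$. Its discriminant $\varepsilon(9\varepsilon-4)$ is negative, so it has no real eigenvalue. Hence $\Pi^{1/N}$ is global. At $\varepsilon=0$, however, $P_1+P_2=V_2$ blows up at $t=T-1$.

Thus the "only if" parts of [1, Theorems 4.1 and 4.2] are false as printed. The repair in Theorem 4.1 is exact: since (i) implies (iii), an asymptotically solvable problem satisfies (i) precisely when it satisfies (iii).

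Condition (iii) also asks less than the bound in [4, (15)], which concerns all rescaled Riccati blocks, uniformly in $t$ and in large $N$. That bound implies (iii), because $s_1^N$ and $Ns_2^N$ then solve linear equations with bounded coefficients.

## V. Conclusion

The open-loop and closed-loop Riccati systems are two cases of one equation, whose gain row is the same in both cases at $1/N=0$. A single stability lemma shows that the limiting equations are solvable exactly when either finite-population system is asymptotically solvable with bounded gains. The convergence rate is then $O(1/N)$, and both problems lead to the law (16). Without the gain bound, asymptotic solvability does not imply solvability of the limit.

## Appendix A. Proof of Theorem 3.1

The arguments are the usual ones for LQ games (cf. [6]), written in the coordinates (4).

**A variation identity.** Let $\Pi$ be global. For a profile $(u_j)$ put

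$$r_j=u_j-Kz_j,\qquad f_i=B_1r_i+\varepsilon B_2\sum_{j\ne i}r_j .$$

If $\kappa=1$, take only the profile generated by the laws $Kz_j$, so that all $r_j=0$. By (4), $dz_i=(Mz_i+f_i)dt+d\mu_i$.

Let player $i$ replace $u_i$ by $u_i+v$, while the others keep their processes ($\kappa=0$) or their laws ($\kappa=1$). By (4), $z_i$ changes by the process $\zeta$ in (10). By (5) and $B_1^\top\Pi=-RK$, the drift of $\langle\Pi z_i,\zeta\rangle$ is

$$-\langle\mathbf Qz_i,\zeta\rangle-\langle RKz_i,v\rangle+\langle\Pi f_i,\zeta\rangle .$$

Expanding the quadratic cost, we find that $J_i$ changes by

$$q_\kappa(v)+2\,\mathbb E\int_0^T\big(\langle Rr_i,v\rangle+\langle\Pi f_i,\zeta\rangle\big)dt .\tag{17}$$

**Existence in (a) and (b).** When all $r_j=0$, the change is $q_\kappa(v)$. For $\kappa=0$ it is nonnegative by hypothesis. For $\kappa=1$, we have $\dot\zeta=M\zeta+B_1(v-K\zeta)$, and differentiating $\langle\Pi\zeta,\zeta\rangle$ with (7) gives

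$$q_1(v)=\mathbb E\int_0^T|v-K\zeta|_R^2\,dt\ge0 .\tag{18}$$

**Uniqueness in (a).** At any open-loop equilibrium, the linear term in (17) vanishes for all $v$. Suppose that all $r_j$ vanish on $[b,T]$, as is trivially true for $b=T$. Take $v=r_i\mathbf 1_{[a,b]}$, and use norms in $L^2(\Omega\times[a,b])$. Then $\zeta=0$ on $[0,a]$ and $\|\zeta\|\le c(b-a)\|r_i\|$. Hence

$$\|r_i\|^2\le c'(b-a)\max_j\|r_j\|^2\qquad\text{for all }i,$$

with $c'$ independent of $a$ and $b$. If $c'(b-a)<1$, all $r_j$ vanish on $[a,b]$. Finitely many such steps cover $[0,T]$.

**Necessity and uniqueness in (b).** Write the drift of $\xi$ as $\mathcal A\xi+\sum_j\mathcal B_ju_j$, and write $z_i=W_i\xi$. The matrix $W_i$ has full row rank, and $W_i\mathcal B_i=B_1$.

Let $(F_j)$ be a closed-loop equilibrium and put $\mathcal M=\mathcal A+\sum_j\mathcal B_jF_j$. Let $X_i$ solve on $[0,T]$ the linear equation

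$$-\dot X_i=X_i\mathcal M+\mathcal M^\top X_i+F_i^\top RF_i+W_i^\top\mathbf QW_i,\qquad X_i(T)=W_i^\top\mathbf Q_fW_i ,\tag{19}$$

whose coefficients are integrable. If player $i$ uses $F_i\xi+v$, Itô's formula for $\langle X_i\xi,\xi\rangle$ shows that its cost changes by

$$\mathbb E\int_0^T\big(|v|_R^2+2\langle Z_i\xi,v\rangle\big)dt,\qquad Z_i=RF_i+\mathcal B_i^\top X_i .$$

The first-order term must vanish for every deterministic $v$. Thus $Z_i(t)\Phi(t)\xi(0)=0$ for almost every $t$ and each deterministic initial state, where $\Phi$ is the fundamental matrix of $\mathcal M$. The vectors $\xi(0)$ span $\mathbb R^{Nn+1}$ and $\Phi$ is invertible. Therefore $F_i=-R^{-1}\mathcal B_i^\top X_i$ almost everywhere.

With this substitution, (19) is a polynomial system for $(X_1,\dots,X_N)$. The matrices $W_i^\top\Pi W_i$ solve the same system on $\mathcal I_{1/N}$. Indeed, their gains are $KW_i$, for which (4) gives $W_i\mathcal M=MW_i$, and then (7) yields (19). By uniqueness, $X_i=W_i^\top\Pi W_i$ on $\mathcal I_{1/N}$. Since $W_i$ has full row rank, $\Pi$ is bounded, hence global, and $F_i=KW_i$. ∎

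## Appendix B. Proof of Proposition 4.3

**Part (a).** At $\varepsilon=0$, the solution of $\dot\zeta=\mathbf A\zeta+B_1v$, $\zeta(0)=0$, has the form $\mathrm{vec}(\zeta_1,0,0)$. So $S\zeta=0$ and $q_0=q_1$.

The derivation of (18) is valid at $\varepsilon=0$. Gronwall's inequality for $\dot\zeta=M\zeta+B_1(v-K^0\zeta)$ gives $\|v\|\le c\|v-K^0\zeta\|$. Thus $q_0(v)\ge c'\|v\|^2$ at $\varepsilon=0$, with $c'>0$.

Passing to $\varepsilon=1/N$ changes $\mathbf A,\mathbf Q,\mathbf Q_f$ by $O(1/N)$, and hence changes $q_0(v)$ by $O(1/N)\|v\|^2$. So $q_0\ge0$ for large $N$. Theorems 4.1 and 3.1 now give both equilibria.

Under either equilibrium,

$$dx^{(N)}=\big[(A+G)x^{(N)}+BK^{1/N}\mathrm{vec}(x^{(N)},\delta x^{(N)},1)\big]dt+\frac\sigma N\sum_jdw_j .$$

Subtract (15) and use (14). The difference $x^{(N)}-\bar x$ solves a linear equation with bounded coefficients and forcing $O(1/N)$. Its initial value and its noise have mean square $O(1/N)$. Gronwall's inequality gives the estimate.

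**Part (b).** Take $\Pi,L_1,M,C,C_f$ at $\varepsilon=0$ and $\kappa=1$. Let player $i$ use any $u_i\in\mathcal U_c$ while the others use (16). Put

$$\bar z=\mathrm{vec}(x_i,\bar x,1),\qquad e=x^{(N)}-\bar x,\qquad v=u_i-K^0\bar z,\qquad Y=(\bar z,e).$$

Then

$$\begin{aligned}d\bar z&=[M\bar z+B_1v+\mathrm{vec}(Ge,0,0)]\,dt+\mathrm{vec}(\sigma,0,0)\,dw_i,\\ de&=\Big[(A+G+BK_1)e+\frac1NBv\Big]dt+\frac\sigma N\sum_jdw_j .\end{aligned}$$

Let $Y^\circ$ and $e^\circ$ correspond to $v=0$, let $\Delta$ denote the difference from them, and put $\|h\|_*^2=\sup_t\mathbb E|h(t)|^2$. By (A1) and Gronwall's inequality, uniformly in $i$,

$$\|Y^\circ\|_*=O(1),\quad\|e^\circ\|_*=O(N^{-1/2}),\quad\|\Delta Y\|_*=O(\|v\|),\quad\|\Delta e\|_*=O(\|v\|/N).\tag{20}$$

If the others keep their control processes instead, the derivative of $\Delta e$ is $(A+G)\Delta e+\frac1NB(v+K_1\Delta x_i)$. Then (20) still holds, so the argument covers that reading of (3) as well.

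Since $x_i-\Gamma x^{(N)}-\eta=C\bar z-\Gamma e$, Itô's formula for $\langle\Pi\bar z,\bar z\rangle$ and (7) give

$$J_i=\text{const}+\mathbb E\int_0^T|v|_R^2\,dt+b(e,Y),$$

where the constant does not depend on $u_i$, and

$$b\big(h,(\bar z,e)\big)=\mathbb E\int_0^T\big\langle h,\ 2G^\top L_1\bar z+\Gamma^\top Q(\Gamma e-2C\bar z)\big\rangle dt+\mathbb E\big\langle h,\ \Gamma_f^\top Q_f(\Gamma_fe-2C_f\bar z)\big\rangle\Big|_{t=T}.$$

The form $b$ is bilinear and bounded in $\|\cdot\|_*$, uniformly in $N$. By (20),

$$|b(e,Y)-b(e^\circ,Y^\circ)|=|b(e^\circ,\Delta Y)+b(\Delta e,Y^\circ)+b(\Delta e,\Delta Y)|\le\frac{c\|v\|}{\sqrt N}+\frac{c\|v\|^2}N .$$

Let $\lambda>0$ be the least eigenvalue of $R$. For $N\ge2c/\lambda$,

$$J_i(u_i,u_{-i}^d)-J_i(u_i^d,u_{-i}^d)\ge\frac\lambda2\|v\|^2-\frac{c\|v\|}{\sqrt N}\ge-\frac{c^2}{2\lambda N}.$$

This is (3). ∎
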